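# THE TRAVELING-SALESMAN PROBLEM AND THE LIMIT OF THE 1-TREE ASCENT

Claude

*Autonomous unpublished manuscript*

Held and Karp proved that the best 1-tree bound, $\max_\pi w(\pi)$, equals the value of the subtour linear program. They proposed an ascent method for finding it, and left open whether the method always converges to a maximum point. We show that it does not, and determine its worst case for metric weights. Started at $\pi=0$, the method attains at least half of the maximum. The constant $\tfrac12$ is best possible, already for six cities, integer metric weights, and a maximum equal to the weight of an optimum tour. For every $n\ge 10$, failure by a factor arbitrarily close to $\tfrac12$ occurs for almost all weights in an open set of metrics. Both examples hold under every tie-breaking rule.

---

HELD AND KARP [5] associated a lower bound $w(\pi)$ for the symmetric traveling-salesman problem with each vector $\pi$ of vertex penalties. Their main theorem identifies $w^*=\max_\pi w(\pi)$ with the value of the subtour linear program. To reach this value they gave an ascent method, which finds an improving direction and follows it until the set of minimum 1-trees changes. They close their Section 4 by observing that its convergence to a maximum point is undecided.

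We settle this question in the negative. For weights satisfying the triangle inequality we also find the exact fraction of $w^*$ that the method guarantees when started at zero. This fraction is $\tfrac12$, which the initial 1-tree already guarantees.

Our first example has six cities and integer weights. The iterates zigzag with steps $\tfrac12,\tfrac14,\ldots$, although suitable penalties would make an optimum tour a minimum 1-tree. The second example shows that the failure does not depend on coincidences among the weights. There the ascent performs the subtractive Euclidean algorithm on two incommensurable numbers. Finally, we identify the property that the directions lack, and show that the classical steepest direction restores finite termination.

Convergence to a nonoptimal point is a familiar danger in optimization; see Zoutendijk [11] and Wolfe [9], and Bertsekas and Mitter [2] for a general remedy. Nontermination caused by irrational data goes back to Ford and Fulkerson [4], and Backman and Huynh [1] obtained it by making the augmenting-path method imitate Euclid's algorithm. What is new here is that these phenomena occur for the 1-tree function under the particular rules of [5], together with the sharp constant. We know of no earlier resolution of the question.

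The results concern the attainment of $w^*$ by this method, and not the later subgradient methods [6, 7]. They fall short of improving the known bounds on the gap between $w^*$ and the optimum tour (see [8]) or on the time needed to approximate $w^*$ (see [3]).

## 1. THE 1-TREE BOUND AND THE ASCENT METHOD

LET THE EDGES of the complete graph on $\{1,\ldots,n\}$ have weights $c_{ij}$, and let $C^*$ be the least weight of a tour. The weights are *metric* if they are nonnegative and satisfy the triangle inequality. A *1-tree* is the union of a spanning tree on $\{2,\ldots,n\}$ and two distinct edges at vertex 1.

Number the 1-trees. Let $c_k$ be the weight of the $k$th, and let $v_k$ be the vector whose $i$th component is the degree of $i$ in that 1-tree, less two. Put

$$w(\pi)=\min_k\,(c_k+\pi\cdot v_k),\qquad w^*=\max_\pi w(\pi).$$

Equivalently, $w(\pi)$ is the weight of a minimum 1-tree for the *modified weights* $\bar c_{ij}=c_{ij}+\pi_i+\pi_j$, less $2\sum_i\pi_i$. A tour has $v_k=0$, so $w^*\le C^*$.

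Following [5], let $K(\pi)$ be the set of indices attaining the minimum at $\pi$. Let $K(\pi,d)$ consist of the indices in $K(\pi)$ that minimize $d\cdot v_k$. The vector $d$ is a *direction of ascent* if $d\cdot v_k>0$ for all $k\in K(\pi)$. By Theorem 3 of [5], such a direction exists exactly when $\pi$ is not a maximum point.

The method of [5] obtains its direction by the following routine.

1. Put $d=0$.
2. Choose any $k\in K(\pi,d)$.
3. If $d\cdot v_k>0$, return $d$. Otherwise replace $d$ by $d+v_k$ and repeat Step 2.

It then moves from $\pi$ to $\pi+\epsilon(\pi,d)\,d$, where

$$\epsilon(\pi,d)=\sup\{\epsilon \mid K(\pi+td)=K(\pi,d)\text{ for all }0<t<\epsilon\}.$$

A *run* is a sequence $\pi^0=0,\pi^1,\pi^2,\ldots$ generated in this way, with arbitrary choices in Step 2. It ends only if a maximum point is reached. The numbers $w(\pi^r)$ increase and are bounded by $w^*$. Their limit, or their last term in a finite run, is the *value* of the run.

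LEMMA 1. *Suppose that $v_k\cdot v_l>0$ for all $k,l\in K(\pi)$, including $k=l$. Then the routine returns $d=v_k$ for some $k\in K(\pi)$.*

*Proof.* Since $K(\pi,0)=K(\pi)$, the first pass sets $d=v_k$ for some $k\in K(\pi)$. The second pass chooses some $l\in K(\pi)$, finds that $d\cdot v_l>0$, and returns $d$. ∎

LEMMA 2. *For metric weights, every run has value at least $C^*/2$, and hence at least $w^*/2$.*

*Proof.* Double the edges of a minimum 1-tree for the weights $c_{ij}$. The resulting multigraph is connected and has even degrees. Traversing it and skipping repeated vertices gives a tour of weight at most $2w(0)$. The value of a run is at least $w(0)$. ∎

In what follows $e_i$ denotes the $i$th unit vector.

## 2. AN EXAMPLE WITH SIX CITIES

OUR FIRST THEOREM shows that Lemma 2 cannot be improved, even when $w^*=C^*$.

THEOREM 1. *For every integer $D\ge4$ there are integer metric weights on six cities such that*

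$$w^*=C^*=2D+20,$$

*while every run is infinite and satisfies*

$$w(\pi^r)=D+22-3\cdot2^{-r}\qquad(r=0,1,2,\ldots).$$

*The points $\pi^r$ converge, and their limit is not a maximum point of $w$.*

*Proof.* Divide the cities into $A=\{2,3,4\}$ and $B=\{1,5,6\}$. Let $\beta_{ij}=3$ if the edge $\{i,j\}$ joins $A$ to $B$, and $\beta_{ij}=6$ otherwise. Set

$$\alpha=(0,0,0,1,0,D),\qquad c_{ij}=\beta_{ij}+\alpha_i+\alpha_j.$$

The $\beta_{ij}$ satisfy the triangle inequality, and adding the nonnegative $\alpha_i$ preserves it.

At $\pi=-\alpha$ the modified weights are the $\beta_{ij}$. Every 1-tree has six edges, so its modified weight is at least 18. A tour alternating between $A$ and $B$ attains 18. Thus this tour is a minimum 1-tree at $-\alpha$, and

$$w^*=C^*=18+2(D+1)=2D+20.$$

*The minimum 1-trees near the origin.* Write $u_i=\alpha_i+\pi_i$ for $i\in A$. Let $R$ be the set of points $\pi$ for which

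$$\pi_1=0,\qquad \pi_5=\tau,\quad\pi_6=-\tau\ \text{ for some }\tau\in[0,1],\qquad 0\le u_i\le1\quad(i\in A).$$

In $R$ the modified weights are as follows, where $i,j\in A$.

| Edge | Modified weight | Bounds |
|---|---|---|
| $\{5,i\}$ | $3+\tau+u_i$ | at most $5$ |
| $\{i,j\}$ | $6+u_i+u_j$ | at least $6$ |
| $\{6,i\}$ | $3+D-\tau+u_i$ | between $6$ and $D+4$ |
| $\{5,6\}$ | $D+6$ | |
| $\{1,i\}$ | $3+u_i$ | at most $4$ |
| $\{1,5\}$ | $6+\tau$ | at least $6$ |
| $\{1,6\}$ | $6+D-\tau$ | at least $6$ |

The three edges $\{5,i\}$ form a tree on $\{2,3,4,5\}$, and they are strictly lighter than all other edges on $\{2,\ldots,6\}$. They therefore belong to every minimum spanning tree on these five cities. The remaining edge of that tree joins 6 to a vertex $i\in A$ with least $u_i$. Vertex 1 is joined to two vertices of $A$, the omitted one being a vertex $j$ with greatest $u_j$. Consequently the vectors $v_k$ with $k\in K(\pi)$ are exactly

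$$e_i-e_j+e_5-e_6,\qquad i,j\in A,\quad u_i\text{ least},\quad u_j\text{ greatest}. \tag{1}$$

Put $U=u_2+u_3+u_4$ and $g=u_{\max}-u_{\min}$. The modified weight of a minimum 1-tree is

$$18+(U+3\tau)+(D-\tau+u_{\min})+(U-u_{\max}).$$

Since $\sum_i\pi_i=U-1$, we obtain

$$w(\pi)=D+20+2\tau-g\qquad(\pi\in R). \tag{2}$$

*The iteration.* We prove by induction that $\pi^r$ lies in $R$, that two of the three numbers $u_i$ are equal there, and that

$$g=2^{-r},\qquad \tau=1-2^{-r}. \tag{3}$$

For $r=0$ we have $(u_2,u_3,u_4)=(0,0,1)$ and $\tau=0$, as required.

Assume the assertion for $r$. There are two vectors of the form (1). They share either the index $i$ or the index $j$. Each has squared length 4, and their inner product is 3. By Lemma 1 the routine returns one of them, say

$$d=e_i-e_j+e_5-e_6.$$

Along this direction $u_i$ rises and $u_j$ falls, both at unit rate, and $\tau$ rises at unit rate. The third value, $u_m$, stays fixed at one end of the original interval $[u_i,u_j]$. The segment $\pi^r+td$, $0\le t\le g/2$, therefore lies in $R$.

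For $0<t<g/2$ the three values are distinct and keep the same order. This order is $u_m<u_i<u_j$ if $u_m$ was tied with $u_i$, and $u_i<u_j<u_m$ if it was tied with $u_j$. Hence the minimum 1-tree is unique and constant on this open segment.

At $t=g/2$ the values $u_i$ and $u_j$ meet. They are then tied for greatest or for least, so a second 1-tree becomes minimum. Thus $\epsilon(\pi^r,d)=g/2$. At the new point two values are equal, the spread is $g/2$, and $\tau$ has grown by $g/2$. This completes the induction.

Equations (2) and (3) give the stated formula for $w(\pi^r)$. Each direction has Euclidean length 2 and the step sizes sum to 1, so the points $\pi^r$ converge. By continuity the value of $w$ at the limit is $D+22$, which is less than $2D+20$. ∎

COROLLARY 1. *Among metric instances with $w^*>0$, the infimum of the ratio of the value of a run to $w^*$ is $\tfrac12$. This remains so for any fixed tie-breaking rule, and under the restriction to six cities, integer weights, and $w^*=C^*$.*

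*Proof.* Lemma 2 gives the lower bound, and $(D+22)/(2D+20)$ tends to $\tfrac12$ as $D$ grows. ∎

## 3. RELATION TO THE EUCLIDEAN ALGORITHM

THE WEIGHTS in Section 2 satisfy many linear equations, so one might hope to remove the difficulty by a small random perturbation of the data. The next theorem shows that, in exact real arithmetic, this is not a general remedy.

THEOREM 2. *For every $n\ge10$ and $\delta>0$ there is a nonempty open set of metric weight vectors on $n$ cities with the following property. For all vectors in the set outside a subset of Lebesgue measure zero, every run is infinite, converges, and has value less than $(\tfrac12+\delta)w^*$.*

*Proof.* Choose a cycle $Z$ through $n-3$ cities, including vertex 1. On $Z$ choose six distinct cities $a_1,b_1,a_2,b_2,a_3,b_3$ different from 1. Call the three cities off the cycle $p_1,p_2,p_3$. The edges $\{p_h,a_h\}$ and $\{p_h,b_h\}$ form the $h$th *fork*.

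Fix $D\ge3$. Let $\alpha_i=D$ for the cities $p_h$ and $\alpha_i=0$ for the others. Consider all weights $c_{ij}=\beta_{ij}+\alpha_i+\alpha_j$ with

$$\beta_{ij}\in
\begin{cases}
(30,31)&\text{on the edges of }Z,\\
(40,41)&\text{on the edges of the forks},\\
(50,51)&\text{on all other edges}.
\end{cases}$$

These weight vectors form an open set. They are metric because $51<30+30$ and $\alpha\ge0$.

*The minimum 1-trees near the origin.* Suppose that $|\pi_i|<3$ for all $i$. The edges of $Z$ have modified weight less than 37, and all other edges have modified weight greater than 37. Hence every minimum 1-tree contains both edges of $Z$ at vertex 1, and also the path formed by the rest of $Z$.

The two fork edges at $p_h$ have modified weight less than $44+D+\pi_{p_h}$. Every other edge at $p_h$ has modified weight greater than $47+D+\pi_{p_h}$. In particular, an edge $\{p_h,p_l\}$ is heavier than the fork edges at both its ends. The minimum 1-trees therefore consist of $Z$ together with a lightest edge from each fork. Their vectors are

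$$\sum_{h=1}^3(e_{q_h}-e_{p_h}),\qquad q_h\in\{a_h,b_h\}, \tag{4}$$

where $\{p_h,q_h\}$ is a lightest edge of the $h$th fork. Any two vectors of the form (4) have inner product between 3 and 6. By Lemma 1 the routine returns the vector of a minimum 1-tree.

Define

$$\gamma_h(\pi)=\bar c_{p_ha_h}-\bar c_{p_hb_h}
=\beta_{p_ha_h}-\beta_{p_hb_h}+\pi_{a_h}-\pi_{b_h}.$$

The signs of the $\gamma_h$ determine $K(\pi)$. The returned direction raises $\pi_{q_h}$ at unit rate and leaves the penalty at the other tip of the fork unchanged. So a nonzero $\gamma_h$ moves toward zero at unit rate, while a zero $\gamma_h$ moves away from zero at unit rate.

Suppose that some $\gamma_h$ is nonzero. Then

$$\epsilon(\pi,d)=\min\{\,|\gamma_h(\pi)| : \gamma_h(\pi)\ne0\,\}, \tag{5}$$

provided that a step of this size stays in the region $|\pi_i|<3$. The new absolute values $|\gamma_h|$ do not depend on the choices made in the routine.

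*The iteration.* Assume that $\gamma_1(0),\gamma_2(0),\gamma_3(0)$ are linearly independent over the rationals. The three forks have disjoint edge sets, so this excludes only countably many hyperplanes, a set of measure zero.

Let the initial absolute values be $0<x<y<z$. By (5) the first step has size $x$ and produces the triple

$$(0,\ y-x,\ z-x).$$

Its two nonzero members are rationally independent. From any triple $(0,x,y)$ in which $0<x<y$ are rationally independent, the next step has size $x$ and gives

$$(0,x,y)\longrightarrow(x,0,y-x). \tag{6}$$

Up to order, this is another triple of the same kind. Thus (6), which is the subtractive Euclidean algorithm, can be repeated indefinitely.

It remains to check that these steps stay in the region where (5) holds. The sum $\sum_h|\gamma_h|$ is initially less than 3. Each step lowers it by at least the size of that step. Hence the sizes of the steps already taken, together with the proposed next step, total less than 3. Every component of every direction lies in $\{-1,0,1\}$, so the proposed step keeps $|\pi_i|<3$ throughout. By induction the run is as described. It is infinite, and it converges because the step sizes have a finite sum.

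Along each step $w$ grows at a rate $d\cdot v_k\le6$. The value of the run is therefore at most

$$w(0)+18\le31(n-3)+3(41+D)+18=3D+31n+48.$$

On the other hand,

$$w^*\ge w(-\alpha)\ge6D+30n.$$

For sufficiently large $D$ the ratio of these bounds is less than $\tfrac12+\delta$. ∎

## 4. A FINITE ASCENT METHOD

IN BOTH EXAMPLES, a step breaks the tie between two 1-trees that ended the preceding step. The same few ties are then encountered again at smaller and smaller distances. The step rule of [5] can be retained if the direction preserves enough of these ties.

Let $P(\pi)$ be the convex hull of $\{v_k\mid k\in K(\pi)\}$, and let $d(\pi)$ be its point nearest the origin. This is the classical direction of steepest ascent, and it can be computed by Wolfe's nearest-point algorithm [10]. That algorithm needs only to minimize linear functions over $P(\pi)$, which is the operation in Step 2 of the original routine. The following argument is standard for piecewise linear functions. We include it to show that the failure lies in the choice of direction, and claim no novelty for it.

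THEOREM 3. *For arbitrary real weights and any starting point, the iteration*

$$\pi\longleftarrow\pi+\epsilon(\pi,d(\pi))\,d(\pi)$$

*reaches a point with $d(\pi)=0$ after finitely many steps. Such a point maximizes $w$.*

*Proof.* If $d(\pi)=0$, a convex combination of the vectors $v_k$, $k\in K(\pi)$, vanishes. No direction of ascent then exists, so $\pi$ is a maximum point.

Otherwise write $d=d(\pi)$. The nearest-point property gives $d\cdot v_k\ge\|d\|^2$ for all $k\in K(\pi)$. Equality must hold for every vector used with positive coefficient in a convex combination representing $d$. Hence $d$ is a direction of ascent, and it lies in the convex hull of $\{v_k\mid k\in K(\pi,d)\}$.

The step is finite because $w\le C^*$. At its end point $\pi'$ all the 1-trees in $K(\pi,d)$ remain minimum, by continuity, so $d\in P(\pi')$. Some further 1-tree $l$ is also minimum at $\pi'$, since otherwise the step could be extended. This 1-tree was not minimum just before $\pi'$, so $d\cdot v_l<\|d\|^2$.

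For small $\lambda>0$ the point $(1-\lambda)d+\lambda v_l$ belongs to $P(\pi')$ and is shorter than $d$. Thus $\|d(\pi')\|<\|d(\pi)\|$. The set $K(\pi)$ determines $d(\pi)$, so no such set can recur. There are only finitely many sets of 1-trees, and the iteration terminates. ∎
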